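\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}

\title{When Is Locality Free?\\ The Five Types of Gap to Capacity\\ for Locally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On noisy binary symmetric and erasure channels, codes with locality $r$ fall short of Shannon capacity by an amount exponentially small in $r$. We ask whether locality always costs something, and which rates of decay can occur. We answer both questions for all finite memoryless channels of positive capacity, allowing nonlinear codes and overlapping repair groups. The gap vanishes at a finite locality if and only if no input letter has the same positive probability under all capacity-achieving distributions. Otherwise it is $\Theta(1/r)$, $\Theta(1/(r\log r))$, $\Theta(1/(r^2\log r))$ or $e^{-\Theta(r)}$, and a single-letter test decides which. All five types occur. For the two types with a logarithm, disjoint repair groups make the gap larger by a factor of order $\log r$. We also give the classification for any fixed number of local erasures.
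\end{abstract}

\section{Introduction}

In a locally recoverable code (LRC), a lost symbol can be rebuilt from a few of the other symbols \cite{GHSY,PD}. There are two standard definitions, the second due to Prakash et al.~\cite{PKLK}. Let $\cX$ be an alphabet of size $q$, and write $[n]=\{1,\dots,n\}$.

\begin{definition}\label{def1}
A code $\cC\subseteq\cX^n$ has \emph{locality} $r$ if each $i\in[n]$ belongs to a \emph{repair group} $\cR_i\subseteq[n]$, $|\cR_i|\le r+1$, such that $c_i=\phi_i(c_{\cR_i\setminus\{i\}})$ for some function $\phi_i$ and all $c\in\cC$.
\end{definition}

\begin{definition}\label{def2}
For $\rho\ge2$, the code is an \emph{$(r,\rho)$ LRC} if each $i$ belongs to a repair group $\cR_i$, $|\cR_i|\le r+\rho-1$, on which the projection of $\cC$ has minimum distance at least $\rho$.
\end{definition}

Most work on LRCs concerns their minimum distance. Their capacity was first studied by Mazumdar, Chandar and Wornell \cite{MCW}, who showed that locality $\Theta(\log\frac1\epsilon)$ is necessary and sufficient to come within $\epsilon$ of capacity on the binary erasure channel. Mazumdar \cite{Maz} found the exact gap for that channel. He also gave upper and lower bounds for all binary-input symmetric channels, both exponential in $r$ when the channel is noisy. For linear codes, related bounds on parity-check density go back to Gallager \cite{Gal,SU}. Recent work on LRCs under random noise \cite{LSW} also treats binary codes.

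For a discrete memoryless channel $W$ of capacity $C>0$, let $\Gap(W,r)$ be $C$ minus the supremum of the rates achievable by codes with locality $r$. Define $\Gap(W,r,\rho)$ likewise from Definition~\ref{def2}, so that $\Gap(W,r)\le\Gap(W,r,\rho)$. The results above suggest that the gap is always positive, and exponentially small whenever there is noise. In this paper we ask: \emph{on which channels is locality free, and how can the gap behave on the others?}

The answer depends on the capacity-achieving input distributions, which we call \emph{optimal}. They all induce the same output distribution $Q$. Writing $W_x$ for the output law of the letter $x$, put
\[
\delta(x)=C-D(W_x\|Q)\ge0 .
\]
A letter is \emph{active} if some optimal distribution uses it. Let $A$ be the set of active letters, and let $\delta_*=\min_{x\notin A}\delta(x)$ when $A\ne\cX$. An active letter is \emph{pinned} if all optimal distributions give it the same probability. The channel is \emph{separated} if the laws $W_a$, $a\in A$, have pairwise disjoint supports. In a separated channel every active letter is pinned. Hence each channel belongs to exactly one row of Table~\ref{tab}, which summarizes our results.

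\begin{table}[ht]
\centering\small
\caption{The gap as $r\to\infty$, in nats, for a finite channel with $C>0$. The column for one erasure holds for both $\Gap(W,r)$ and $\Gap(W,r,2)$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|c|c|}
\hline
\textbf{Type}&\textbf{Channel}&\textbf{One erasure}&\textbf{Fixed} $\rho\ge3$\\
\hline\hline
I&separated, $A=\cX$&$C/(r+1)$&$\Theta((\log r)/r)$\\ \hline
II&separated, $A\neq\cX$, $\delta_*>0$&$(1+o(1))\,\delta_*C/(r\log r)$&$\Theta(1/r)$\\ \hline
III&separated, $A\neq\cX$, $\delta_*=0$&$\Theta(1/(r^2\log r))$&$\Theta(1/r^2)$\\ \hline
IV&not separated, a pinned letter&$e^{-\Theta(r)}$&$e^{-\Theta(r)}$\\ \hline
V&no pinned letter&$0$ for large $r$&$0$ for large $r$\\ \hline
\end{tabular}
\end{table}

All five types can be seen on a noisy typewriter whose key $x\in\mathbb Z_4$ prints $x$ or $x+1$ with equal probability.
\begin{itemize}
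\item With only the keys $0,2$ it is noiseless, of type I.
\item With these two and a key that prints a uniformly random symbol, it is of type II.
\item With the keys $0,1,2$ it is of type III. Indeed $Q$ is uniform and $\delta(1)=0$, but the only optimal distribution is $(\frac12,0,\frac12)$.
\item With the keys $0,1$ it is an erasure channel, of type IV.
\item With all four keys it is of type V, and locality $2$ already achieves capacity.
\end{itemize}

The entry $C/(r+1)$ is the familiar rate bound $r/(r+1)$ \cite{GHSY,TB}. Binary-input channels are of type I or IV, and the symmetric ones are those treated in \cite{MCW,Maz}. To our knowledge, types II, III and V have not been observed before, and the exponential converse for general channels is new. The converse in \cite{Maz} depends on the channel only through its capacity. The typewriter shows that no positive bound of that form holds for four-letter inputs, even with additive noise.

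Three ideas drive the proofs. On separated channels, the \emph{positions} of one or two inactive letters can store the parities of about $\log r$ repair groups. Without pinned letters, a block of fixed length can carry a bit that is exactly independent of the channel output, and parity checks can be made invisible by routing them through such bits. With a pinned letter, each repair group forbids a pattern whose probability can be read off from the output law. The difficulty there is that repair groups may overlap arbitrarily.

Section~\ref{sec:con} collects the basic tools. Section~\ref{sec:sep} treats types I--III (Theorems~\ref{thm:sepconv} and~\ref{thm:sepach}), and Section~\ref{sec:gen} treats types IV and V (Theorems~\ref{thm:conv} and~\ref{thm:ach}).

\section{Some Information Theoretic Concepts}\label{sec:con}

Logarithms are natural and $h$ is the binary entropy function. Alphabets are finite, $C>0$, and every output can occur. A code with one word has infinite distance. We put $\alpha=|A|\ge2$.

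By the Kuhn--Tucker conditions for capacity, $Q$ is positive, $\delta\ge0$, and a distribution $p$ is optimal exactly when $pW=Q$ and $\sum_xp(x)\delta(x)=0$. In particular $\delta=0$ on $A$. By convexity we can fix an optimal $\pi$ with support $A$.

For a random input $X\in\cX^n$ with output $Y$, define its \emph{loss}
\begin{equation}\label{eq:loss}
L(X)=nC-I(X;Y)=\sum_{j=1}^n\E\,\delta(X_j)+D(P_Y\|Q^n).
\end{equation}
Since the channel is memoryless, $L(X)$ is at least the sum of the losses of the blocks in any partition of $[n]$. If $V$ is a function of $X$, then $I(X;Y)\le H(V)+I(X;Y\mid V)$. Hence
\begin{equation}\label{eq:cond}
L(X\mid V=v)\le L(X)+H(V)\quad\text{for some value }v.
\end{equation}

The next statement is the concatenation argument of \cite{Maz}, paired with Fano's inequality.

\begin{proposition}\label{prop:gap}
Under either definition, the gap is the infimum of $L(X)/n$ over all $n$ and all $X\in\cX^n$ whose support is an LRC with the given parameters.
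\end{proposition}
\begin{proof}
If $X$ is uniform on a code $\cC$ with error probability at most $\epsilon$, then $(1-\epsilon)\log|\cC|\le nC-L(X)+\log2$. Conversely, use the support of $X$ as the input alphabet of a super-channel. Shannon's theorem gives all rates below $C-L(X)/n$. The resulting codes are subsets of Cartesian powers of an LRC, so they are LRCs.
\end{proof}

We will track the inactive letters of $X$. Put $\epsilon_j=\Pr(X_j\notin A)$. Let $V_j=X_j$ if $X_j\notin A$, and let $V_j=*$ otherwise. Then
\begin{equation}\label{eq:HV}
H(V_j)\le h(\epsilon_j)+\epsilon_j\log q\le\epsilon_j\log(eq/\epsilon_j).
\end{equation}

\begin{lemma}\label{lem:rare}
There is $K_0=K_0(W)$ such that $\sum_j\epsilon_j^2\le K_0L(X)$. If $A\ne\cX$, then also $\delta_*\sum_j\epsilon_j\le L(X)$.
\end{lemma}
\begin{proof}
The second claim follows from \eqref{eq:loss}. For the first it suffices to treat one coordinate, with law $p$ and loss $L\le C$. Hoffman's bound \cite{Hof} says that the distance from a point to the solution set of a fixed feasible system of linear inequalities is at most a constant times the largest violation. Apply it to the set of optimal distributions and use Pinsker's inequality:
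\[
p(\cX\setminus A)=O\Big(\sum_xp(x)\delta(x)+\|pW-Q\|_1\Big)=O(L+\sqrt{L})=O(\sqrt L).\qedhere
\]
\end{proof}

For a real function $g$ on the outputs, write $(Wg)(x)=\sum_yW_x(y)g(y)$.

\begin{lemma}\label{lem:pin}
A letter $a\in A$ is pinned if and only if some $g$ satisfies $(Wg)(x)=\one[x=a]$ for all $x\in A$.
\end{lemma}
\begin{proof}
If $g$ exists, every optimal $p$ has $p(a)=\E_Qg$. If not, linear algebra gives $v\in\mathbb R^A$ with $vW=0$ and $v(a)\ne0$. The entries of $v$ sum to zero, so $\pi+tv$ is optimal for all small $t$.
\end{proof}

\section{LRC Capacity of Separated Channels}\label{sec:sep}

In this section $W$ is separated and $\rho$ is fixed. Thus $C=\log\alpha$, the distribution $\pi$ is uniform on $A$, and there is a map $\psi$ from the outputs to $A$ with
\begin{equation}\label{eq:psi}
W_a(y)=\alpha\,Q(y)\,\one[\psi(y)=a]\qquad(a\in A).
\end{equation}

\begin{theorem}\label{thm:sepconv}
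For types I, II and III respectively, $\Gap(W,r)$ is at least
\[
\frac C{r+1},\qquad(1-o(1))\frac{\delta_*C}{r\log r},\qquad\Omega\Big(\frac1{r^2\log r}\Big).
\]
For fixed $\rho\ge3$, $\Gap(W,r,\rho)$ is respectively $\Omega((\log r)/r)$, $\Omega(1/r)$ and $\Omega(1/r^2)$.
\end{theorem}

\begin{theorem}\label{thm:sepach}
For types I, II and III respectively, $\Gap(W,r,2)$ is at most
\[
\frac C{r+1},\qquad(1+o(1))\frac{\delta_*C}{r\log r},\qquad O\Big(\frac1{r^2\log r}\Big).
\]
For fixed $\rho\ge3$, $\Gap(W,r,\rho)$ is respectively $O((\log r)/r)$, $O(1/r)$ and $O(1/r^2)$.
\end{theorem}

The logarithmic savings cannot be obtained without overlaps. Say that a code has \emph{disjoint repair groups} if $[n]$ splits into blocks of size at most $r+1$, on each of which the code has distance at least $2$.

\begin{theorem}\label{thm:disj}
For codes with disjoint repair groups, the gap is $\Theta(1/r)$ for type II and $\Theta(1/r^2)$ for type III.
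\end{theorem}

\subsection{Converse Bound: Proof of Theorem~\ref{thm:sepconv}}

We reveal the inactive letters at the coordinates where they are frequent. Each repair group is then seen almost without noise, so its redundancy is exposed. The revealed information has to pay for this redundancy.

\begin{proof}
Let $X$ be supported on an LRC, and put $L=L(X)$. Let $\Delta=r+\rho-1$, with $\rho=2$ under Definition~\ref{def1}. Fix a small constant $\eta>0$ and set
\[
B=\{j:\epsilon_j>\eta/\Delta\},\qquad V=(V_j)_{j\in B},\qquad U_j=\psi(Y_j).
\]
Call $j$ \emph{flagged} if $j\in B$ and $V_j\ne*$. Let $\hat X_j=V_j$ if $j$ is flagged, and $\hat X_j=U_j$ otherwise. We have $\hat X_j\ne X_j$ only when $j\notin B$ and $X_j\notin A$. So on any given repair group, $\hat X=X$ with probability at least $1-\eta$.

The map $\psi$ sends $Q$ to the uniform law on $A$. Data processing gives $nC-H(U)\le L$, and therefore
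\begin{equation}\label{eq:up}
nC-H(U\mid V)\le L+H(V).
\end{equation}
Put $n'=n-K_0L/\eta^2$. We claim that
\begin{equation}\label{eq:low}
nC-H(U\mid V)\ge n'\omega,\qquad
\omega=\begin{cases}(C-h(2\eta)-2\eta C)/(r+1)&\text{for one erasure},\\ \log(1+\Delta)/(4\Delta)&\text{for }\rho\ge3.\end{cases}
\end{equation}

\emph{One erasure.} By Lemma~\ref{lem:rare}, at least $n'$ coordinates $i$ have $\epsilon_i\le\eta$. We use the random ordering behind the rate bound in \cite{TB}: each $i$ comes last in $\cR_i$ with probability at least $1/(r+1)$. Fix an order in which at least $n'/(r+1)$ of these coordinates come last. For each of them, $U_i=\phi_i(\hat X_{\cR_i\setminus\{i\}})$ with probability at least $1-2\eta$. By Fano's inequality, the entropy of $U_i$ given $V$ and the earlier $U_j$ is at most $h(2\eta)+2\eta C$. Every other coordinate contributes at most $C$ to the chain rule. This gives \eqref{eq:low}.

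\emph{The case $\rho\ge3$.} The nonempty sets $T_i=\cR_i\setminus\bigcup_{i'<i}\cR_{i'}$ partition $[n]$. Call $T_i$ \emph{light} if the average of $\epsilon_j$ over it is at most $\eta$. Any other $T_i$ has $\sum_{j\in T_i}\epsilon_j^2\ge\eta^2|T_i|$, so the light sets cover at least $n'$ coordinates.

Let $T=T_i$ be light, and let $Z$ consist of $V$ and the $U_j$ in the earlier sets. If more than half of $T$ is flagged, put $S(Z)=\emptyset$. Otherwise let $S(Z)\subseteq A^T$ consist of the values of $U_T$ for which $\hat X_{\cR_i}$ lies in the local code. On the unflagged coordinates of $T$ these values form a code of distance at least $3$. The sphere-packing bound gives
\[
|S(Z)|\,\alpha^{-|T|}\le 1/(1+\lceil|T|/2\rceil).
\]
By Markov's inequality, more than half of $T$ is flagged with probability at most $2\eta$. So $\Pr(U_T\in S(Z))\ge1-3\eta$. Data processing with this event yields, for small $\eta$,
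\begin{align*}
|T|C-H(U_T\mid Z)&\ge(1-3\eta)\log(1+\lceil|T|/2\rceil)-h(3\eta)\\
&\ge\tfrac12\log(1+\lceil|T|/2\rceil)\ge\tfrac14\log(1+|T|)\ge|T|\,\omega .
\end{align*}
The left side is nonnegative for the other sets too. Summing proves \eqref{eq:low}.

\emph{The cost of $V$.} Write $\gamma=L/n$. From \eqref{eq:HV}, \eqref{eq:up} and \eqref{eq:low},
\begin{equation}\label{eq:master}
\omega\le O_\eta(\gamma)+\log(eq\Delta/\eta)\cdot\frac1n\sum_{j\in B}\epsilon_j .
\end{equation}
For type I the sum is zero, so $\gamma=\Omega(\omega)$. Moreover, all $\epsilon_j$ vanish and $\hat X=X$ always, so the argument for one erasure gives exactly $\gamma\ge C/(r+1)$.

For type II the sum is at most $L/\delta_*$, so $\gamma\ge(1-o(1))\delta_*\omega/\log r$. For one erasure, let $r\to\infty$ and then $\eta\to0$.

For type III the sum is at most $(\Delta/\eta)\sum_j\epsilon_j^2\le K_0L\Delta/\eta$, so $\gamma=\Omega(\omega/(r\log r))$. Proposition~\ref{prop:gap} completes the proof.
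\end{proof}

\subsection{Achievability: Proof of Theorem~\ref{thm:sepach}}

We insert a few copies of an inactive letter $b$, called \emph{markers}. If their positions are uncertain enough, they barely change the output law. This is the square-law effect familiar from covert communication \cite{WWZ}. The next lemma shows that markers can also conceal a code on the remaining positions. Let $\Lambda=\sum_yW_b(y)^2/Q(y)$.

\begin{lemma}\label{lem:marker}
Let $\cT$ be a nonempty family of $k$-subsets of $[m]$ that splits into subfamilies, each consisting of $N$ pairwise disjoint sets. Suppose that $A^{m-k}$ splits into $\chi$ codes (possibly empty) of distance at least $\rho$, and that
\[
\epsilon:=\Lambda^k\big(1/N+\chi/|\cT|\big)\le1/4 .
\]
Then there is a random word $X\in(A\cup\{b\})^m$ with $L(X)\le k\delta(b)+4\epsilon$ and the following properties. Its set of marker positions always belongs to $\cT$, and distinct words of its support with the same marker positions are at distance at least $\rho$.
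\end{lemma}
\begin{proof}
Independently for each $T\in\cT$, pick one of the $\chi$ codes uniformly at random and call it $\cC_T$. Give mass $\chi\alpha^{k-m}/|\cT|$ to each word with markers on $T$ and a word of $\cC_T$ on $[m]\setminus T$. By \eqref{eq:psi}, the image of this measure under the channel has density
\[
f(y)=\frac1{|\cT|}\sum_{T\in\cT}\chi\,\one[\psi(y_{[m]\setminus T})\in\cC_T]\,F_T(y),\qquad F_T(y)=\prod_{j\in T}\frac{W_b(y_j)}{Q(y_j)},
\]
with respect to $Q^m$. Over the random choices, $f(y)$ has mean $\bar F(y)=|\cT|^{-1}\sum_TF_T(y)$ and variance at most $\chi|\cT|^{-2}\sum_TF_T(y)^2$.

In $L^2(Q^m)$ we have $\|F_T\|^2=\Lambda^k$, and the functions $F_T-1$ are orthogonal for disjoint sets $T$. Averaging over the subfamilies gives $\|\bar F-1\|^2\le\Lambda^k/N$. Hence some choice has $\|f-1\|^2\le\epsilon$. Its total mass $z$ is at least $1-\sqrt\epsilon\ge\frac12$. After normalization,
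\[
D(P_Y\|Q^m)\le\|f/z-1\|^2\le\|f-1\|^2/z^2\le4\epsilon.
\]
Now use \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sepach}]
Identify $A$ with $\mathbb Z_\alpha$. Words of any given length at most $m$ split into $\alpha$ codes of distance $2$, according to their sum. By greedy coloring they also split into $(\alpha m)^{\rho-1}$ codes of distance $\rho$. For type I, take $m=r+\rho-1$ and the uniform distribution on the largest code. Its loss is at most $C$ for $\rho=2$, and $O(\log r)$ in general. For the other types, choose $b\notin A$ with $\delta(b)=\delta_*$, and let $r$ be large.

\emph{One erasure.} Suppose that $\cT_1,\dots,\cT_J$ are families, no two with a common member, and that each consists of $N$ pairwise disjoint $k$-subsets of $[m]$. Put $G=\lfloor\log_\alpha J\rfloor$.

Our word has $G$ \emph{data groups} of length $r+1-m$ and one \emph{pool} of length $m$. Fill the data groups with independent uniform letters of $A$. Their $G$ sums determine an index $t\in[J]$ through a fixed injection. Given the data, draw the pool from Lemma~\ref{lem:marker} with the family $\cT_t$, $\rho=2$ and $\chi=\alpha$.

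The repair groups are the unions of one data group with the pool. The marker positions determine $t$. Thus two distinct pools differ in at least two places, either because their marker sets differ and have equal size, or by the lemma. If two words have the same pool, corresponding data groups have equal sums. So the support is an $(r,2)$ LRC.

The outputs of the data groups are independent with law $Q$, and they determine $t$. By the chain rule, the loss is the average loss of the pool given $t$. Therefore
\[
\Gap(W,r,2)\le\frac{k\delta_*+4(1+\alpha)\Lambda^k/N}{G\,(r+1-m)} .
\]
For type II take $k=1$, $N=\lceil\log r\rceil$, $J=\lfloor r/\log^2r\rfloor$ and $m=JN=o(r)$, dividing the singletons into $J$ families. Then $G=(1+o(1))(\log r)/C$, and the bound is $(1+o(1))\delta_*C/(r\log r)$.

For type III take $k=2$, $N=J=\lfloor r/4\rfloor$ and $m=2N$. Index the pool by $\{1,2\}\times\mathbb Z_N$, and let $\cT_t$ consist of the pairs $\{(1,j),(2,j+t)\}$, $j\in\mathbb Z_N$. Since $\delta_*=0$, the bound is $O(1/(r^2\log r))$.

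\emph{The case $\rho\ge3$.} Here a pool alone suffices. Let $k=2\rho$, choose a prime $p\in[r/(2k),r/k]$, and index $m=kp$ positions by $[k]\times\F_p$. Let $\cT$ consist of the graphs on $[k]$ of the $p^\rho$ polynomials of degree less than $\rho$. Adding constants splits $\cT$ into subfamilies of $N=p$ disjoint sets. With $\chi=(\alpha m)^{\rho-1}$ we get $\epsilon=O(1/r)$.

Distinct graphs share at most $\rho-1$ points. So the whole support given by Lemma~\ref{lem:marker} has distance at least $\rho$. Its length lies in $[r/2,r]$, and its loss is at most $2\rho\delta_*+O(1/r)$.
\end{proof}

\subsection{Disjoint Repair Groups: Proof of Theorem~\ref{thm:disj}}

\begin{proof}
Proposition~\ref{prop:gap} holds for this class with the same proof. Lemma~\ref{lem:marker} with $m=r+1$, $\chi=\alpha$ and all singletons gives a block of distance $2$ and loss at most $\delta_*+O(1/r)$. This proves the upper bounds.

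Conversely, consider one block and fix a small $\eta>0$. If $\sum_j\epsilon_j\le\eta$ on it, then with probability at least $1-\eta$ the word $\psi(Y)$ lies in a fixed code of distance $2$ over $A$. That code has density at most $1/\alpha$, so the loss of the block is at least $(1-\eta)C-h(\eta)>0$. Otherwise Lemma~\ref{lem:rare} shows that the loss is at least $\max\{\delta_*\eta,\ \eta^2/(K_0(r+1))\}$. Sum over the blocks, of which there are at least $n/(r+1)$.
\end{proof}

\paragraph{Example.} Add to a noiseless binary channel a third input that produces a fair coin flip. Then $\delta_*=C=\log2$. The new letter leaves the capacity unchanged, yet it reduces the gap from $1/(r+1)$ bits to $(1+o(1))/(r\log_2r)$ bits.

\section{LRC Capacity of General Channels}\label{sec:gen}

We can now say when locality is free.

\begin{theorem}\label{thm:free}
For a finite channel with $C>0$, the following are equivalent.
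\begin{enumerate}
\item $\Gap(W,r)=0$ for some $r$.
\item There is $K$ such that $\Gap(W,r,\rho)=0$ whenever $\rho\ge2$ and $r\ge K\rho$.
\item No active letter is pinned.
\end{enumerate}
\end{theorem}

This theorem and the last two rows of Table~\ref{tab} follow from the next two results.

\begin{theorem}\label{thm:conv}
If $W$ has a pinned letter, there is $K=K(W)$ such that $\Gap(W,r)\ge e^{-Kr}$ for all $r\ge1$.
\end{theorem}

\begin{theorem}\label{thm:ach}
If $W$ is not separated, there are $c,K>0$, depending only on $W$, such that $\Gap(W,r,\rho)\le e^{-cr}$ whenever $\rho\ge2$ and $r\ge K\rho$. If no letter is pinned, $K$ can be chosen so that the gap is zero in this range.
\end{theorem}

\subsection{Converse Bound: Proof of Theorem~\ref{thm:conv}}

A small loss per symbol does not force the output on a typical repair group to be nearly i.i.d., because a few coordinates may lie in most of the groups. The pools of Section~\ref{sec:sep} show that such coordinates can help. We condition on a set $B$ of them, chosen so that the remaining overlaps are small in relation to the cost of conditioning. The maximal choice of $B$ is in the spirit of the kernel arguments used for sunflowers \cite{ALWZ}.

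\begin{lemma}\label{lem:kernel}
Let $i\in\cR_i\subseteq[n]$ and $|\cR_i|\le r+1$ for all $i\in[n]$. Let $\lambda\ge1$ and $\beta_0=n/(6(8\lambda)^{r+1})$. There are a real $\beta\ge\beta_0$, a set $B$ with $|B|\le\beta$, and a nonempty $I\subseteq[n]\setminus B$ with the following property. Put $d_j=|\{i\in I:j\in\cR_i\}|$. For every $i\in I$, the $t$-th largest of the numbers $d_j$, $j\in\cR_i\setminus B$, is at most $2t|I|/(\beta\lambda^t)$.
\end{lemma}
\begin{proof}
Put $\beta_k=\beta_0(2\lambda)^k$. Take the largest integer $k\ge0$ for which some set $B$ with $|B|\le\beta_k$ satisfies $|\cR_i\cap B|\ge k$ for at least $n4^{-k}$ indices $i$. The value $0$ qualifies, and $k\le r+1$. Let $I_0$ be the set of these indices, $m=|I_0|$ and $\beta=\beta_k$. Then $\beta\le n4^{-k}/6\le m/6$.

Suppose $t\ge1$, $S\cap B=\emptyset$ and $|S|\le\beta\lambda^t$. Then $|B\cup S|\le\beta_{k+t}$, so maximality gives
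\begin{equation}\label{eq:max}
|\{i\in I_0:|\cR_i\cap S|\ge t\}|<n4^{-k-t}\le m4^{-t}.
\end{equation}

Starting from $I_0\setminus B$, we discard indices in stages $t=1,\dots,r+1$. Stage $t$ begins with $S=\emptyset$. While some $j\notin B\cup S$ lies in $\cR_i$ for at least $tm/(\beta\lambda^t)$ surviving indices $i$, add $j$ to $S$ and discard every $i$ with $|\cR_i\cap S|\ge t$. Each index is counted at most $t$ times in this stage, so $|S|\le\beta\lambda^t$. By \eqref{eq:max}, the stage discards fewer than $m4^{-t}$ indices.

The final set $I$ thus has size at least $m-m/6-m/3=m/2$. Every $j\notin B$ with $d_j\ge tm/(\beta\lambda^t)$ was put in $S$ at stage $t$, and a surviving group contains fewer than $t$ such points. Since $m\le2|I|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $a$ be pinned and take $g$ from Lemma~\ref{lem:pin}. Note that $0<\pi(a)<1$. The functions
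\[
g^+=g/\pi(a),\qquad g^-=(1-g)/(1-\pi(a))
\]
have mean $1$ under $Q$. Let $M\ge1$ bound their absolute values, and set $\lambda=8M^2(1+\log q)$.

\emph{Words over $A$.} We first show that $L(X)>\beta_0$ if $X\in A^n$ is supported on a code with locality $r$. Suppose not, and take $\beta,B,I$ from Lemma~\ref{lem:kernel}. By \eqref{eq:cond}, we may condition on a value of $X_B$ so that
\[
D(P_Y\|Q^n)\le\beta(1+\log q).
\]
We work under this conditional law.

Fix $i\in I$ and let $T_i=\cR_i\setminus B$, which contains $i$. On the event that $X_j=a$ for all $j\in T_i\setminus\{i\}$, the value of $X_i$ is determined. So this event is incompatible either with $X_i=a$ or with $X_i\ne a$. Put $g_{ii}=g^+$ in the first case and $g_{ii}=g^-$ otherwise. Put $g_{ij}=g^+$ for $j\ne i$. Given $X$, the expectation of $\prod_{j\in T_i}g_{ij}(Y_j)$ is a multiple of the indicator of the impossible pattern. Hence
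\begin{equation}\label{eq:zero}
\E\prod_{j\in T_i}g_{ij}(Y_j)=0 .
\end{equation}

Order $[n]$ by nonincreasing $d_j$. Let $D_j$ be the expected divergence from $Q$ of the law of $Y_j$ given the earlier outputs $Y_{<j}$. Then $\sum_jD_j\le\beta(1+\log q)$, and Pinsker's inequality gives
\[
\E\,\big|\E[g_{ij}(Y_j)-1\mid Y_{<j}]\big|\le M\sqrt{2D_j}.
\]
Let $j(i,t)$ be the $t$-th element of $T_i$ in this order. Apply the identity $\prod_tz_t-1=\sum_t(z_t-1)\prod_{t'<t}z_{t'}$ to \eqref{eq:zero}. It gives
\[
1\le\sum_tM^t\sqrt{2D_{j(i,t)}} .
\]
Sum over $i\in I$ and use the Cauchy--Schwarz inequality. Each $j\notin B$ occurs as $j(i,t)$ exactly $d_j$ times, so
\begin{align*}
|I|^2&\le\Big(\sum_{i,t}M^{2t}d_{j(i,t)}\Big)\Big(\sum_{i,t}\frac{2D_{j(i,t)}}{d_{j(i,t)}}\Big)\\
&\le\Big(\frac{2|I|^2}{\beta}\sum_{t\ge1}t\,(M^2/\lambda)^t\Big)\cdot2\beta(1+\log q).
\end{align*}
For $0<x\le\frac18$ we have $\sum_{t\ge1}tx^t<2x$. The right side is therefore less than $8|I|^2M^2(1+\log q)/\lambda=|I|^2$, a contradiction.

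\emph{General words.} Let $X\in\cX^n$ be supported on a code with locality $r$, and put $\gamma=L(X)/n$ and $V=(V_1,\dots,V_n)$. By \eqref{eq:HV}, H\"older's inequality and Lemma~\ref{lem:rare},
\[
H(V)=O\Big(\sum_j\sqrt{\epsilon_j}\Big)=O(n\gamma^{1/4}).
\]
Condition on a value of $V$ as in \eqref{eq:cond}. The coordinates holding inactive letters are now constant. Replacing them by the constant $a$ changes neither the locality nor the mutual information. The first part then gives
\[
\gamma+O(\gamma^{1/4})\ge\tfrac16(8\lambda)^{-r-1},
\]
with an implied constant depending only on $W$. Proposition~\ref{prop:gap} completes the proof.
\end{proof}

\subsection{Achievability: Proof of Theorem~\ref{thm:ach}}

We look for a bit that is a function of the input block and is independent of the output. For randomized functions of a single letter, independence is a null-space condition, as in work on perfect privacy \cite{CMM}. We need a deterministic function, and obtain it from a random splitting of the kind used by Talagrand \cite{Tal} for subspaces of $L_1$.

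We use the contraction principle \cite[Theorem 4.12]{LT}. If $s(x)$ are independent uniform signs, $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, and $f$ ranges over a bounded set of real vectors, then
\[
\E\sup_f\Big|\sum_xs(x)\varphi(f(x))\Big|\le2\,\E\sup_f\Big|\sum_xs(x)f(x)\Big| .
\]

\begin{lemma}\label{lem:hidden}
If no letter is pinned, then for some $\ell$ there are distributions $\mu_+,\mu_-$ on $A^\ell$ with disjoint supports such that $\mu_+W^\ell=\mu_-W^\ell=Q^\ell$.
\end{lemma}
\begin{proof}
Let $\cF\subseteq\mathbb R^A$ be the space of functions $x\mapsto\pi(x)(Wg)(x)$, and let $P$ be the Euclidean orthogonal projection onto it. By Lemma~\ref{lem:pin}, $\cF$ contains no standard basis vector. So $\theta=\max_aP(a,a)<1$, and every row of $P^{\otimes\ell}$ has squared norm at most $\theta^\ell$.

Take independent uniform signs $s(x)$, $x\in A^\ell$. For $f\in\cF^{\otimes\ell}$ with $\|f\|_1\le1$, we have $|\langle s,f\rangle|\le\|P^{\otimes\ell}s\|_\infty$. The maximal inequality for sub-Gaussian variables gives
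\[
\E\|P^{\otimes\ell}s\|_\infty\le\sqrt{2\theta^\ell\log(2\alpha^\ell)},
\]
which is below $\frac14$ for large $\ell$. Apply the contraction principle to the negative part $f_-=\max(-f,0)$. We obtain a choice of signs with
\[
\Big|\sum_xs(x)f_-(x)\Big|\le\tfrac12\|f\|_1\qquad\text{for all }f\in\cF^{\otimes\ell}.
\]

Let $g$ be any function of $\ell$ outputs with $W^\ell g\ge0$ on $\{s=1\}$. The function $f(x)=\pi^\ell(x)(W^\ell g)(x)$ lies in $\cF^{\otimes\ell}$, and $f_-$ is supported on $\{s=-1\}$. Thus $\sum_xf_-(x)\le\frac12\|f\|_1$, and
\[
\E_{Q^\ell}\,g=\sum_xf(x)=\|f\|_1-2\sum_xf_-(x)\ge0 .
\]
By Farkas' lemma, $Q^\ell$ is a nonnegative combination of the laws $W^\ell_x$ with $s(x)=1$. The coefficients sum to one and define $\mu_+$. The same argument on $\{s=-1\}$ gives $\mu_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We start from a length $\ell$, a distribution $\mu$ on $A^\ell$ and a map $s:A^\ell\to\{\pm1\}$ such that
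\[
\mu W^\ell=Q^\ell,\qquad\tau:=\|(\mu s)W^\ell\|_1<1 ,
\]
where $\mu s$ is the signed measure $\mu(x)s(x)$. If no letter is pinned, Lemma~\ref{lem:hidden} provides these with $\mu=(\mu_++\mu_-)/2$ and $\tau=0$. Otherwise take $\ell=1$ and $\mu=\pi$, and give opposite signs to two active letters with a common output.

Choose $w$ and an injection $\sigma:A^\ell\to\F_2^w$ whose first bit satisfies $(-1)^{\sigma_1(x)}=s(x)$. Choose $\kappa>0$ with
\[
\zeta:=2^\kappa\big(1-(1-\tau)2^{-w}\big)<1 .
\]
Put $k=\lfloor r/\ell\rfloor$ and $u=\lfloor\kappa k\rfloor$. For independent uniform binary $u\times w$ matrices $H_1,\dots,H_k$, consider the code
\[
\cC=\Big\{(x_1,\dots,x_k)\in(A^\ell)^k:\ \sum_jH_j\sigma(x_j)=0\Big\}.
\]
It has distance at least $\rho$ unless $(H_1|\cdots|H_k)$ annihilates a nonzero vector with fewer than $\rho$ nonzero blocks. That event has probability at most $2^{-u}(e2^wk/\rho)^\rho$, which is below $\frac14$ when $r\ge K\rho$ and $K$ is large.

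For nonzero $z\in\F_2^u$, let $N(z)$ count the indices $j$ with $z^{\mathsf T}H_j=(1,0,\dots,0)$. Set $S=\sum_{z\ne0}\tau^{N(z)}$, with $0^0=1$. The vectors $z^{\mathsf T}H_j$ are independent and uniform, so $\E S\le\zeta^k$. For large $K$ we can therefore fix matrices for which $\cC$ has distance at least $\rho$ and $S\le2\zeta^k<1$. If $\tau=0$, then $S$ is an integer, and so $S=0$.

Now define a nonnegative measure supported on $\cC$ by
\[
\nu(x)=2^u\,\one[x\in\cC]\prod_j\mu(x_j)=\sum_{z\in\F_2^u}\ \prod_j\mu(x_j)(-1)^{z^{\mathsf T}H_j\sigma(x_j)} .
\]
The channel sends the term $z=0$ to $Q^m$, where $m=\ell k$. It sends every other term to a product of signed measures, of total $\ell_1$ norm at most $\tau^{N(z)}$. Thus $\|\nu W^m-Q^m\|_1\le S$, and the mass of $\nu$ is within $S$ of $1$.

Let $X$ have the normalized law. Then $\|P_Y-Q^m\|_1\le2S$. With $Q_{\min}=\min_yQ(y)$,
\[
L(X)=D(P_Y\|Q^m)\le\sum_{y:\,P_Y(y)>Q^m(y)}\big(P_Y(y)-Q^m(y)\big)\Big(1+\log\frac{P_Y(y)}{Q^m(y)}\Big)\le S\Big(1+m\log\frac1{Q_{\min}}\Big).
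\]
Since $m\le r$, the code $\cC$ is an $(r,\rho)$ LRC. Proposition~\ref{prop:gap} gives $\Gap(W,r,\rho)\le S(1+\log(1/Q_{\min}))$, and both claims follow.
\end{proof}

\paragraph{Example: additive noise.} Consider nonuniform additive noise on a finite abelian group. The uniform input is optimal, so all letters are active. By translation invariance, either all of them are pinned or none is. Thus locality is free exactly when the channel matrix is singular, that is, when the noise has a vanishing Fourier coefficient. For the noisy typewriter with $q\ge3$ keys, this happens exactly when $q$ is even.

For $q=4$ the code can be written down. Choose a bijection $\sigma:\mathbb Z_4\to\F_4=\{0,1,\xi,\xi^2\}$ with $\operatorname{Tr}\sigma(x)=x\bmod2$. Take the uniform distribution on the solutions of
\[
\sigma(x_1)+\xi\,\sigma(x_2)+\xi^2\sigma(x_3)=0 .
\]
Each nonconstant term of its character expansion contains a factor $(-1)^{x_j}$, and $\sum_x(-1)^xW_x=0$. So the output is exactly uniform, and $\Gap(W,2)=0$.

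\section{Conclusion}

Every finite memoryless channel of positive capacity falls into one of five types, according to how quickly LRCs approach its capacity. Locality is free precisely when the frequency of every active letter can be varied without losing mutual information.

For one erasure we found the leading constant for type II, but not for type III. For type IV we showed that the decay is exponential without determining the exponent. For type V we do not know the smallest locality that achieves capacity in general. It would also be interesting to find explicit distributions in Lemma~\ref{lem:hidden}.

\end{document}
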